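# How Long to Find the Silent Victims? Near-Minimax Regret Against Adaptive Poachers on Grid Parks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A ranger learns about poaching only where she walks, and a few poachers can hide in a large park. We ask what this search costs in the repeated Green Security Game of Gholami et al. (AAMAS 2019). On each of $D$ days, a patrol of $T$ steps leaves a post, moves or waits on a grid of $L$ cells, and returns. Meanwhile an adaptive attacker strikes at most $M$ location-time pairs. (I) For a square park of side at most $T$, we prove that the minimax regret at every horizon is, up to logarithmic factors,
$$\min\Big\{\min(M,T)\,D,\ \ (LT^2MD)^{1/3}+\sqrt{MTD}\Big\}.$$
The cube-root term exceeds the square-root term until $MD=L^2T$. (II) In any fixed dimension $q$, with diagonal moves allowed, this term becomes $(L^{q-1}T^qMD)^{1/(q+1)}$. (III) Consequently, regret with only logarithmic dependence on the park size is achievable on a line but not on a plane. Our upper bound is information-theoretic, and we make no claim about running time.

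**KEYWORDS:** Green Security Games; Online Learning; Semi-Bandits; Sparse Rewards; Stable Matching

## 1 INTRODUCTION

Wildlife crime goes unrecorded unless a patrol comes across it. Because of this *silent victim* problem, Gholami et al. [8] argue that a defender should not rely on historical data alone and should also learn while she patrols. They model patrols as paths in a time-unrolled graph. For their learner MINION-sm they state the regret bound $O(\sqrt{TMD\min\{M,T\}\log LT})$, in which the park size appears only inside a logarithm.

Before comparing the routes that meet poachers, however, the defender has to find them. This raises our question: *how much regret does the search cost, and how does that depend on the geometry of the park?* Scheduling constraints pull in two directions. They stop the defender from looking wherever she likes. They also bind the benchmark route, so a catch tells her where else a good route might run.

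This paper makes three contributions, all for grid parks in which waiting is allowed and the attacker is adaptive.

First, we give an algorithm that sweeps the park coarsely and refines its search where catches accumulate. The difficulty is to explore without giving up rewards that are already known. A patrol hurrying between two known hot spots has no time for a detour. We therefore splice the first part of one patrol onto the last part of another, and choose the pairs by a stable matching.

Second, we prove a lower bound that matches up to logarithms, in all four parameters at once. It uses poachers who leave a site once they are caught or the site is well searched.

Third, we compare the answer with earlier bounds. On square parks, no algorithm attains the bound stated in [8] at all horizons. In the other direction, sparse-bandit methods pay an additive price for every target, and we show that scheduling constraints can reduce this price by a polynomial factor.

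## 2 RELATED WORK

In repeated security games, Xu et al. [16] proposed learning without a behavioral model, and Gholami et al. [8] added scheduling constraints. We study the game of [8]. Later work treats patrol effort with smooth rewards [17] and hide-and-seek with side observations [15]. Neither addresses the cost of locating a few hidden attackers.

The game is an online path problem with semi-bandit feedback [9]. General methods [2] give regret $O(T\sqrt{LD})$, which ignores the small number of attackers. Maiti et al. [13] handle adaptive adversaries on acyclic graphs, but under full-bandit feedback.

The closest work concerns sparse rewards, following a question of Kwon and Perchet [11]. For $K$ arms and sparsity $M$, Bubeck et al. [4] obtained pseudo-regret $O(\sqrt{MD\log K}+K\log D)$. Erez and Koren [6] proved a semi-bandit analogue whose additive term is the number of policies; see [5] for sample complexity. The natural counterpart for paths is $\tilde O(\sqrt{MTD}+LT)$, with one additive unit per target. It is the case $\rho=O(1)$ of our Theorem 4.3. To our knowledge, neither a smaller search term nor a matching lower bound was known for grids.

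We borrow several tools. Combining entropy with a logarithmic barrier is due to [4]. Compensating rarely played actions follows [1, 12, 18], and adaptive refinement follows zooming algorithms [10, 14]. We also use a Whitney decomposition and stable allocations [3, 7]. Lemma 5.2 adapts the usual biased-coin argument.

## 3 PROBLEM FORMULATION

**Game Description.** Fix a dimension $q\ge1$. The park is $[n]^q$, with $L=n^q$ cells and a post $o$ in any cell. A *target* is a cell-time pair. A *route* is a sequence $v(1),\dots,v(T)$ of cells with $v(1)=v(T)=o$ and $\|v(t+1)-v(t)\|_\infty\le1$. We identify a route with its set of targets.

On day $d$ the attacker chooses $r_d\in[0,1]^{LT}$ with $\|r_d\|_1\le M$. He may use all earlier routes and private randomness. Simultaneously the defender chooses $v_d$. She earns $r_d(v_d)=\sum_{i\in v_d}r_{d,i}$ and observes the terms of this sum. In [8], $r_{d,i}=U_i^c-U_i^u$ on attacked targets and is zero elsewhere. Our lower bounds use only $0/1$ rewards, so they apply there as well.

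We assume that $T\ge4q$, $2\le n\le T$, and $M$ is an integer with $1\le M\le LT$. The upper limits lose nothing, since the reachable cells fit in a cube of side $T$ and there are only $LT$ targets.

**Defender's Objective.** The regret is
$$R_D=\mathbb E\Big[\max_v\sum_d r_d(v)-\sum_d r_d(v_d)\Big],$$
and $R_D^*$ is its minimax value. Constants depend only on $q$. The notation $\tilde O,\tilde\Theta$ hides powers of $J=\lceil\log_2(2LTD)\rceil$.

**Theorem 3.1.** *Under these assumptions, with $\Phi=(L^{q-1}T^qMD)^{1/(q+1)}$,*
$$R_D^*=\tilde\Theta\Big(\min\big\{\min(M,T)\,D,\ \Phi+\sqrt{MTD}\big\}\Big).$$
*The lower bound loses no logarithmic factor. For $q=2$ the theorem also holds when diagonal moves are forbidden.*

Section 4 gives the algorithm. Section 5 gives the lower bounds and completes the proof.

## 4 PATROL PLANNING BY ZOOMING AND SPLICING

### 4.1 Dividing routes into zones

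**Coordinates.** For a point $(l,t)\in\mathbb Z^q\times\mathbb Z$, define $2q$ coordinates
$$\xi_{c,s}=t-s\,l_c\qquad(c\in[q],\ s=\pm1).$$
A *walk* takes steps in $\{-1,0,1\}^q$ and ignores the park boundary and the post. Each step raises each coordinate by 0, 1 or 2. A walk from $p$ to $p'$ exists exactly when no coordinate of $p$ exceeds that of $p'$. We then write $p\preceq p'$.

We extend routes to all times by waiting at the post. Conversely, we *clip* a walk by projecting $l_c$, at each time $t\in[T]$, onto $[1,n]\cap[o_c-m_t,o_c+m_t]$, where $m_t=\min(t-1,T-t)$. A median of 1-Lipschitz functions is 1-Lipschitz, so the result is a route. It keeps every reachable target of the walk. In this section, "target" means reachable target.

A *ray* of direction $\alpha\in\{\pm1\}^q$ is a walk with constant step $\alpha$. It fixes the $q$ coordinates $\xi_{c,\alpha_c}$, which form its *label*. The other $q$ coordinates are *moving*. A walk that meets a ray twice must follow it in between.

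**Zones.** For each $\sigma\in\{\pm1\}^q$ define the *clock* $U_\sigma=\sum_c\xi_{c,\sigma_c}$. It advances by at most $2q$ per step, and it stands still only on the step $\sigma$.

Let $a_0$ be the least power of two that is at least $4q$. Fix a power of two $\rho\in[a_0,a_0n]$. A *band* $B$ is a dyadic interval of clock values, of width $g\in[a_0,\rho]$, that meets $[U_\sigma(o,1),U_\sigma(o,T)]$. The *stay* of a route in $B$ is its set of points with clock in $B$. A stay has between $g/4q$ and $n+g$ points.

Let $e$ be the first point of a stay. Let $\ell$ be its number of points, rounded up to a power of two. Its *zone* is the tuple
$$Z=\big(\sigma,\ B,\ \ell,\ k_0=\lfloor t(e)/\ell\rfloor,\ (k_c=\lfloor\xi_{c,\sigma_c}(e)/g\rfloor)_{c\in[q]}\big).$$
We also regard $Z$ as the set of points satisfying
$$U_\sigma\in B,\qquad t\in[k_0\ell,(k_0+2)\ell),\qquad \xi_{c,\sigma_c}\in[k_cg,(k_c+2)g)\ \text{ for all }c.$$
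This set contains the stay. We call $\ell_Z=\ell$ its length and $g$ its width.

A zone $Z'$ is a *child* of $Z$ if some route has zone $Z$ in a band and zone $Z'$ in a half of that band. Every point lies in $O(J^2)$ zones. For fixed $\sigma$ and $g$, the zones of one route have total length $O(T)$.

**Slabs.** Put $H=4q+6$ and $C=2qH+1$. Consider the dyadic subintervals of $B$ whose width $a$ is at least $a_0$ and whose distance from the complement of $B$ is at least $Ca$. The maximal ones are the *slabs* of $B$. There are $O(J)$ slabs. They cover all but $O(1)$ values of $B$, and these remaining values form the *rim*. A band of width $a_0$ is all rim. We say that a point is in a slab or rim if its clock is.

The next lemma finds rays that a route can join before a slab, and rays that it can leave after the slab.

**Lemma 4.1.** *Let a stay go from $e$ to $e'$, and let $\Sigma$ be a slab of width $a$ in its band. The points of the stay in $\Sigma$ split into $O(1)$ consecutive runs. Each run has a type $(\alpha,\omega)$, a pair of directions different from $\sigma$. Let its in-box and out-box be the smallest boxes containing its $\alpha$-labels and its $\omega$-labels. Then:*

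*(a) At each point of the run, every moving coordinate of $\alpha$ is at least $Ha$ above its value at $e$. Every moving coordinate of $\omega$ is at least $Ha$ below its value at $e'$.*

*(b) Take an $\alpha$-ray with label in the in-box, or an $\omega$-ray with label in the out-box. Each of its points in $\Sigma$ is within $Ha/2$, in all coordinates, of some point of the run.*

*Proof.* By reflection assume $\sigma=(1,\dots,1)$, and write $u_c=\xi_{c,1}$ and $w_c=\xi_{c,-1}$. Let $p_1$ be the first point of the stay in $\Sigma$. From $e$ to $p_1$ the clock gains at least $Ca-2q\ge2qHa$, so some $u_{c^*}$ gains at least $2Ha$. Since $u_c+w_c=2t$, the gains of $u_c$ and $w_c$ then sum to at least $2Ha$ for every $c$.

At a point of the stay in $\Sigma$, set $\alpha_{c^*}=-1$. For $c\ne c^*$, set $\alpha_c=1$ if $w_c$ has gained at least $Ha$ since $e$, and $\alpha_c=-1$ otherwise. Define $\omega$ symmetrically, with time reversed. This gives (a), and each entry of the type changes at most once within $\Sigma$.

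Each $u_c$ varies by less than $a$ along the stay within $\Sigma$. Hence the points where $\alpha$ has more than one entry $-1$ lie within $(H+1)a/2$ steps of $p_1$. The symmetric statement holds for $\omega$. Cut at each change of type. Then cut every piece where $\alpha$ or $\omega$ has more than one entry $-1$ into pieces of duration at most $a$. This gives $O(1)$ runs.

Every label in the in-box is within $2a$, entrywise, of the label of a point of the run. This is clear for a run of duration at most $a$. In any other run the label is $(w_{c^*},(u_c)_{c\ne c^*})$, where each $u_c$ varies by less than $a$ and $w_{c^*}$ moves in steps of at most 2.

Finally,
$$U_\sigma=\sum_{\alpha_c=1}u_c+\sum_{\alpha_c=-1}(2t-w_c),$$
and the second sum is nonempty. So two points of $\Sigma$ with labels within $2a$ have values of $2t$ within $(2q+1)a$. All their coordinates are therefore within $(2q+3)a=Ha/2$. The same argument applies to $\omega$. □

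**Features.** Split each in-box and out-box into $O(J^q)$ products of dyadic intervals. A *ray feature* $F$ is a tuple (zone, slab, type, in or out, dyadic box) that arises in this way from some route. We identify $F$ with the set of routes from which it arises. Its size $|F|$ is the number of rays in its box. A route has at most $N=O(J^q)$ ray features in one slab.

The *point feature* $F_i$ is the set of routes through target $i$, and its size is 1. The features *of a zone* are its ray features together with the point features of its targets in the rim. The numbers of zones and features, and all sizes, are polynomial in $LT$.

**Alarms.** The defender keeps estimates $G_d(i)\ge0$ of the total reward at $i$ before day $d$. They are nondecreasing in $d$. Fix $\theta>0$. On day $d$:

- A zone is *alarmed* if $G_d(Z)\ge\theta\ell_Z$, and *quiet* otherwise.
- A zone is *open* if it has width $\rho$ or is a child of an alarmed zone. Its features are then open too.
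- A target $i\in v$ is *counted for $v$* if all zones of $v$ containing $i$ are alarmed.

The defender will protect counted rewards and feel free to give up the rest. We will use the following observation:

> (∗) If, for some $\sigma$, all $\sigma$-zones of $v$ containing $i$ are alarmed, then $F_i$ is open.

Indeed, the narrowest of these zones is open and its band is all rim.

### 4.2 Exploration via stable matching

We use the stable allocation theorem [3] in the following form. Take a finite bipartite graph in which each vertex has a nonnegative capacity and a strict ranking of its edges. Then there are nonnegative edge flows, respecting the capacities, such that every edge has an endpoint whose whole capacity is used on edges that it ranks at least as high. For integer capacities this is the Gale–Shapley theorem [7] applied to copies of the vertices. Scaling and compactness give the general case.

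A *mode* $\mu=(\sigma,g,j)$ selects the $j$-th slab, if there is one, of every $\sigma$-band of width $g$. There are $Q=O(J^2)$ modes, with $Q\ge1$.

**Lemma 4.2.** *For every distribution $\pi$ on routes and every mode, there is a distribution on walks with marked points such that:*

*(i) In each band of the mode, the marked points lie on at most two rays, whose directions differ from $\sigma$.*

*(ii) Each target $i$ is visited with probability at least $\pi\{v: i\text{ is counted for }v\}$.*

*(iii) Let $v$ be any route, and let $i\in v$ lie in a selected slab where the zone of $v$ is open and quiet. Then $i$ is marked with probability at least $\pi(F)/(N|F|)$, for some ray feature $F\ni v$ of this zone and slab.*

*Proof.* Start from $\pi$ and process the bands one at a time. Processing a band will not change the law of the stay, or of its marks, in any other band. Fix a band and its selected slab $\Sigma$.

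*Offers.* Consider a walk whose stay has an open, quiet zone. For each of its ray features $F$ in $\Sigma$, it offers a fraction $1/(N|F|)$ of its probability to each ray of $F$. Its offers total at most its probability.

For each type, form a bipartite graph of in-rays and out-rays. The capacity of a ray is the total offered to it. Two rays are adjacent if they meet in $\Sigma$. In-rays prefer later meeting points, and out-rays prefer earlier ones. If $\alpha=\omega$, adjacent rays coincide, each ray has at most one edge, and any common point in $\Sigma$ serves as the meeting point. Take a stable allocation.

*Splicing.* Let an in-ray $A$ and an out-ray $A'$ meet at $z$. Withdraw probability equal to their flow from the offers to $A$, withdraw the same amount from the offers to $A'$, and couple the two arbitrarily. Let $v,\bar v$ be a coupled pair, with stays from $e$ to $e'$ and from $\bar e$ to $\bar e'$. We replace them by two new walks.

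The first follows $v$ up to $e$ and goes to the first point of $A$ in $\Sigma$. It follows $A$ to $z$, and then $A'$ to its last point in $\Sigma$. It then goes to $\bar e'$ and continues as $\bar v$. We mark its points on $A$ and $A'$ in $\Sigma$. It can join $A$ from $e$: the fixed coordinates of $A$ are at least those of $e$ by definition of the in-box, and the moving ones are by Lemma 4.1. Symmetrically, it can reach $\bar e'$.

The second follows $\bar v$ up to $\bar e$, goes to $e'$, and continues as $v$. We must check that $\bar e\preceq e'$. By Lemma 4.1(b), the offering runs of $v$ and $\bar v$ contain points $p$ and $\bar p$ within $Ha/2$ of $z$. Both runs have type $(\alpha,\omega)$. For each coordinate $\xi$:

- If $\xi$ is fixed on both rays, then $\xi(\bar e)\le\xi(z)\le\xi(e')$ by definition of the boxes.
- If $\xi$ is moving for $\alpha$, then $\xi(\bar e)\le\xi(\bar p)-Ha\le\xi(p)\le\xi(e')$.
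- If $\xi$ is moving for $\omega$, then $\xi(\bar e)\le\xi(\bar p)\le\xi(p)+Ha\le\xi(e')$.

Together, the new walks have the same parts before and after the band as the old ones. So the other bands are unaffected.

*Conclusions.* Property (i) holds by construction. Property (ii) holds because stays with alarmed zones make no offers.

For (iii), let $A$ and $A'$ be the in-ray and out-ray through $i$, for the type of its run. They belong to features $F,F'\ni v$, so their capacities are at least $\pi(F)/(N|F|)$ and $\pi(F')/(N|F'|)$. By stability, either all the capacity of $A$ travels along $A$ at least as far as $i$, or all the capacity of $A'$ joins $A'$ no later than $i$. In both cases $i$ is marked with the stated probability. □

### 4.3 The learning algorithm

Let $\gamma=1/(TD)$. Let $\pi^\circ$ draw a uniform feature and then a uniform route in it. The defender works in the set $\Pi$ of distributions $(1-\gamma)\pi'+\gamma\pi^\circ$. On $\Pi$, every route has positive probability and every feature has probability at least some $p_0=2^{-O(J)}$.

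The *profile* of $v$ at time $t$ is its target at that time, together with the list of its zones containing that target. There are $e^{O(J^2)}$ profiles per time. On a given day, the profile determines whether the target is counted. With $\kappa$ ranging over profiles, set
$$\Psi_d(\pi)=\frac1\eta\sum_\kappa\pi(\kappa)\ln\pi(\kappa)+\sum_{F\text{ open on day }d}4\beta|F|\ln\frac1{\pi(F)}.$$
The parameters are
$$\eta=\sqrt{T/(MD)},\qquad\theta=\sqrt{\rho^{q-1}MD/T},\qquad\beta=32\Lambda NQ,$$
where $1\le\Lambda=O(J)$ is fixed in the proof of Lemma 4.5.

**Algorithm 1.** Start with $G_1=0$ and $h_0=0$. On day $d$:

1. Choose $\pi_d\in\Pi$ maximizing $\sum_{s<d}f_s(\pi)-\Psi_d(\pi)$, where $f_s(\pi)$ is the mean of $f_s(v)$ under $\pi$.
2. With probability $1/2$, draw $v_d$ from $\pi_d$. Otherwise choose a uniform mode, draw a walk by Lemma 4.2, and clip it. Let $y_{d,i}$ be the overall probability of visiting $i$. Let $y^\mu_{d,i}$ be the probability that $\mu$ is chosen and $i$ is marked.
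3. With $0/0=0$, set
$$\hat r_{d,i}=\frac{r_{d,i}\mathbb 1[i\in v_d]}{y_{d,i}},\qquad \hat r^\mu_{d,i}=\frac{r_{d,i}\mathbb 1[\mu\text{ chosen},\ i\text{ marked}]}{y^\mu_{d,i}},\qquad G_{d+1}=G_d+\hat r_d+\sum_\mu\hat r_d^\mu.$$
4. Set $\tilde r_{d,i}=(1+\min\{1,\eta/y_{d,i}\})\,\hat r_{d,i}$. Let the *bonus* $h_d(F)$ be the largest value of $\beta|F|/\pi_s(F)$ over days $s\le d$ on which $F$ was open, or 0 if there are none. Set
$$f_d(v)=\sum_{i\text{ counted for }v\text{ on day }d}\tilde r_{d,i}+\sum_{F\ni v}\big(h_d(F)-h_{d-1}(F)\big).$$

Note that $f_d\ge0$. By step 2 and Lemma 4.2(ii),
$$y_{d,i}\ge\pi_d(F_i)/2,\qquad y_{d,i}\ge\pi_d\{v:i\text{ is counted for }v\}.\tag{1}$$

**Theorem 4.3.** *For every power of two $\rho\in[a_0,a_0n]$, Algorithm 1 has regret*
$$R_D=\tilde O\Big(LT/\rho+\sqrt{\rho^{q-1}MTD}\Big)$$
*against every adaptive attacker.*

The proof has three parts. Few features are opened, the scores $f_d$ nearly dominate the true rewards, and the defender nearly earns the best score.

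**Lemma 4.4.** *The total size $W$ of the features ever opened satisfies $\mathbb EW=\tilde O(LT/\rho+\rho^{q-1}MD/\theta)$.*

*Proof.* Take a zone $Z$ of length $\ell$ and width $g$. Fix a slab of width $a$, a type, a side, and the side lengths of the dyadic box. There are $\tilde O(1)$ such choices, and for each one the boxes are disjoint.

Each ray in these boxes has at least $a/4q$ points in the slab, all within $O(a)$ of $Z$ by Lemma 4.1(b). There are $O(\ell g^{q-1}a)$ such points, because a point is determined by $t$, $U_\sigma$ and $q-1$ of the coordinates $\xi_{c,\sigma_c}$. Likewise, $Z$ has $O(\ell g^{q-1})$ points in the rim. So the features of $Z$ have total size $\tilde O(\ell\rho^{q-1})$.

For each $\ell$ there are $O((T/\ell)(n/\rho)^q)$ zones of width $\rho$. Here we use $\ell,\rho=O(n)$ and $n\le T$, and the fact that the $k_c$ leave $O(1)$ choices of band. These zones contribute $\tilde O(LT/\rho)$.

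A zone of length $\ell$ has $O(\ell/\ell')$ children of each length $\ell'\le\ell$, so its children have total length $O(J\ell)$. The alarmed zones have total length $O(J^2)\|G_D\|_1/\theta$. Finally, $\mathbb E\|G_D\|_1\le(Q+1)MD$. □

**Lemma 4.5.** *With probability at least $1-\gamma$, every route $v$ satisfies*
$$\sum_dr_d(v)\le\sum_df_d(v)+\tilde O(T/\eta+\theta T).$$

*Proof.* Let $\mathbb E_d$ condition on the past and on $r_d$. Suppose that $X_d\ge0$ and $2\lambda X_d\le\varepsilon_d\le1$, where $\lambda>0$ is fixed. Then $u=\lambda(1+\varepsilon_d)X_d\le\varepsilon_d$, so
$$e^{-u}\le1-\frac u{1+u}\le1-\lambda X_d.$$
Hence $\mathbb E_d\exp(\lambda\mathbb E_dX_d-u)\le1$. By Ville's inequality, with probability at least $1-e^{-\Lambda}$,
$$\sum_{s\le d}\mathbb E_sX_s\le\sum_{s\le d}(1+\varepsilon_s)X_s+\Lambda/\lambda\quad\text{for all }d.\tag{2}$$

For every $\lambda\in\{1,\frac12,\dots,2^{-O(J)}\}$, we apply (2) to two families.

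- For each target $i$, take $\varepsilon_d=\min\{1,\eta/y_{d,i}\}$. Let $X_d=\hat r_{d,i}$ when $F_i$ is open and $\min(\eta,y_{d,i})\ge2\lambda$, and let $X_d=0$ otherwise.
- For each zone $Z$ and mode $\mu$, take $\varepsilon_d=1$ and $X_d=\min\{1/(2\lambda),\hat r_d^\mu(Z)\}$.

Choose $\Lambda=O(J)$ so that all these inequalities hold with probability at least $1-\gamma$. The values of $\lambda$ used below are on the grid, since $\eta$, $p_0$ and $1/(NQ|F|)$ are all at least $2^{-O(J)}$. Now fix $v$ and consider the pairs $(d,i)$ with $i\in v$.

*Pairs with $F_i$ open.* Fix $i$, and let $y$ be the least $y_{d,i}$ over these days. By (1), $1/y\le2h_D(F_i)/\beta$. Choose $\lambda$ with $2\lambda\le\min(\eta,y)<4\lambda$. By (2), the reward of these pairs is at most
$$\sum_d\tilde r_{d,i}+4\Lambda/\eta+4\Lambda/y.$$
The terms $\tilde r_{d,i}$ from days when $i$ is counted appear in $f_d(v)$. If there are other days, let $d_i$ be the last one. Their terms total at most $2G_{d_i}(i)+2/y$.

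On day $d_i$, some zone $Z$ of $v$ containing $i$ is quiet. Assign $i$ to it. The values $G_{d_i}(i)$ assigned to $Z$ sum to less than $\theta\ell_Z$, as we see by looking at the last day on which $Z$ is quiet. Also $(4\Lambda+2)/y\le h_D(F_i)$.

*Pairs with $F_i$ not open.* Let $\sigma(i)$ be the step that $v$ takes after $i$ if this step lies in $\{\pm1\}^q$, and $(1,\dots,1)$ otherwise. By (∗), some $\sigma(i)$-zone of $v$ containing $i$ is quiet. The widest such zone $Z$ is open. Since $F_i$ is not open, $i$ is not in its rim. So $i$ lies in a slab, which is selected by some mode $\mu$. Charge $(d,i)$ to $(Z,\mu)$.

Fix $(Z,\mu)$, with clock $\sigma$. Let $y$ be the least $y^\mu_{d,i}$ over the charged pairs, and let $d^*$ be the last charged day. Lemma 4.2(iii) gives $1/y\le2NQ\,h_D(F)/\beta$ for a ray feature $F\ni v$ of this zone and slab.

A ray of direction $\alpha\ne\sigma$ contains at most one target $i\in v$ with $\sigma(i)=\sigma$. Otherwise $v$ would follow the ray between two of them, and the earlier one would have $\sigma(i)=\alpha$. By Lemma 4.2(i), at most two charged targets can be marked on one day, whatever the value of $M$.

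So for any fixed $\lambda$, the charged targets with $y^\mu_{d,i}\ge4\lambda$ always contribute at most $1/(2\lambda)$ to $\hat r_d^\mu(Z)$. Hence $\mathbb E_dX_d$ is at least their reward on day $d$. Now take $y/8<\lambda\le y/4$. By (2), the total charged reward is at most
$$2G_{d^*}(Z)+(\Lambda+1)/\lambda\le2\theta\ell_Z+16\Lambda/y\le2\theta\ell_Z+h_D(F).$$

*Summing.* The features used above are distinct and contain $v$, so their bonuses all appear in $\sum_df_d(v)$. Each zone of $v$ is charged $O(J)$ times, and these zones have total length $O(JT)$. □

**Lemma 4.6.** $\displaystyle(1-\gamma)\,\mathbb E\max_v\sum_df_d(v)\le\mathbb E\sum_dr_d(v_d)+\tilde O(T/\eta+\eta MD+\mathbb EW).$

*Proof.* Let $\mathcal B_d$ be the Bregman divergence of $\Psi_d$, and set
$$\Delta_d=\sup_{\pi\in\Pi}\big[f_d(\pi)-f_d(\pi_d)-\mathcal B_d(\pi,\pi_d)\big].$$
We have $\Psi_{d+1}\ge\Psi_d$, where we put $\Psi_{D+1}=\Psi_D$. By optimality of $\pi_d$, the maximum in step 1 grows by at most $f_d(\pi_d)+\Delta_d$ from day $d$ to day $d+1$. Evaluating the final objective at $(1-\gamma)\delta_v+\gamma\pi^\circ$ gives
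$$(1-\gamma)\sum_df_d(v)\le\sum_d\big(f_d(\pi_d)+\Delta_d\big)+O(TJ^2/\eta)+4\beta W\ln(1/p_0).\tag{3}$$

The divergence $\mathcal B_d$ is a sum of nonnegative one-dimensional divergences $\mathcal B$. For $z\ge0$, direct maximization of $z(x'-x)-\mathcal B(x',x)$ over $x'$ gives two bounds:

- For the function $\eta^{-1}x\ln x$, the maximum is $\frac x\eta(e^{\eta z}-1-\eta z)$. This is at most $\eta xz^2$ if $\eta z\le1$.
- For $w\ln(1/x)$ with $xz\le w/2$, the maximum is $-xz-w\ln(1-xz/w)\le xz/2$.

*Bonuses.* Let $z=h_d(F)-h_{d-1}(F)$. If $z>0$, then
$$\pi_d(F)z=\beta|F|\big(1-h_{d-1}(F)/h_d(F)\big)\le\beta|F|.$$
These quantities sum over days to at most $\beta|F|(1+\ln(1/p_0))$. Using half of each barrier term, the bonuses contribute $\tilde O(W)$ to the sum in (3).

*Rewards.* Fix a day and a target $i$, and omit $d$. By (1), the mean contribution of $i$ to $f_d(\pi_d)$ is at most $y_ir_i+\eta r_i$. For its contribution to $\Delta_d$ there are two cases.

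If $y_i\ge2\eta$, then $\eta\tilde r_i\le1$. We use the entropy terms of the counted profiles at $i$. By (1) the contribution is at most $\eta y_i\tilde r_i^2$, whose mean is at most $4\eta r_i$.

If $y_i<2\eta$ and $i$ is counted for some route, then $F_i$ is open by (∗). Put $x=\pi_d(F_i)\le2y_i$. The contribution of $i$ to $f_d(\pi)-f_d(\pi_d)$ is at most
$$\tilde r_i\pi(F_i)=\tilde r_ix+\tilde r_i(\pi(F_i)-x).$$
Since $x\tilde r_i\le4\le\beta$, the other half of the barrier of $F_i$ bounds its contribution to $\Delta_d$ by $\frac32x\tilde r_i$. The mean of this is at most $12\eta r_i$.

Finally, $\sum_iy_{d,i}r_{d,i}=\mathbb E_dr_d(v_d)$ and $\sum_ir_{d,i}\le M$. □

*Proof of Theorem 4.3.* No route earns more than $TD$. So the failure event in Lemma 4.5 and the factor $1-\gamma$ together cost at most 2. Lemmas 4.4–4.6 give
$$R_D=\tilde O\big(T/\eta+\eta MD+\theta T+LT/\rho+\rho^{q-1}MD/\theta\big).$$
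Substitute the values of $\eta$ and $\theta$. □

## 5 EVALUATION AGAINST WORST-CASE POACHERS

Let $P$ be a subcube of the park that contains the post and has side $n'=\min(n,\lfloor T/4q\rfloor+1)$. Then $n'\ge2$ and $n'=\Theta(n)$. Remove the first and last $q(n'-1)$ time steps, and call the remaining interval $S$. We have $|S|\ge T/2\ge qn'$. Any walk in $P$ during $S$ extends to a route, and the extension needs no diagonal moves.

Both bounds below hold even if the defender knows the attacker's strategy, apart from his random draws.

### 5.1 Poachers who leave when disturbed

**Lemma 5.1.** *For every integer $8\le a\le n'/2$, we have $R_D^*=\Omega(\min\{MDa^q/L,\ TD,\ LT/a\})$.*

*Proof.* Place $K=\lfloor n'/a\rfloor^q$ disjoint cubes in $P$, each with $w=a^q$ cells. Place $b=\lfloor|S|/((q+1)a)\rfloor=\Theta(T/a)$ disjoint blocks of $(q+1)a$ steps in $S$. A *site* is a cube-block pair. Each site has a *hideout*, drawn independently and uniformly from its cube.

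Choose integers $1\le m\le Kb$ and $1\le s\le a$ with $\frac12\min(M,Kba)\le ms\le M$. Put
$$A=\min\{msD/K,\ Kbw/16\}.$$
Each day, with probability $AK/(msD)$, the attacker selects $m$ sites uniformly; otherwise he selects none. A given site is thus selected with probability $A/(bsD)$. Each selected site that has not been abandoned attacks its hideout at the last $s$ times of its block.

A *test* is the presence of the patrol in the cube of a site at a time when that site attacks. A site is abandoned at the end of a day if it has been caught, or if at least $w/2$ of its cells have been tested.

The selection is independent of that day's route, so the expected number of tests is at most $A$. Given the past routes, selections and catches, the hideout of a remaining site is uniform on more than $w/2$ cells. Each test therefore succeeds with probability at most $2/w$. So the defender earns at most $2A/w\le A/4$ in expectation.

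Each of the two causes of abandonment affects at most $2A/w$ sites in expectation. Hence at most $4A/w\le Kb/4$ sites are abandoned in expectation, and the expected number of attacks is at least $3KA/4$.

For each cube, a single route meets all of its attacks, because each block leaves $qa$ steps for travel. The average of these $K$ routes earns at least $3A/4$. The regret is thus at least $A/2$, and $A=\Omega(\min\{MD/K,\ baD,\ Kbw\})$. □

### 5.2 Poachers with slight preferences

**Lemma 5.2.** $R_D^*=\Omega(\min\{\min(M,T)D,\ \sqrt{MTD}\})$.

*Proof.* Put $b=|S|$ and $K=\min\{\lceil M/b\rceil,\lfloor|P|/2\rfloor\}$. Take $K$ disjoint pairs of side-adjacent cells in $P$. A site is now one of these pairs together with a time in $S$. Each site has an independent, uniformly random favorite cell. Set
$$m=\min(M,Kb),\qquad A=mD/K,\qquad\tau=\lceil4A/(Kb)\rceil,\qquad\epsilon=1/(48\sqrt\tau).$$
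Then $m=\Theta(M)$ and $A=\Omega(\min(M,T)D)$.

Each day, $m$ uniformly selected sites each attack one of their two cells. A test is a visit to a selected site, and it reveals which cell was attacked. A site attacks its favorite with probability $\frac12+\epsilon$ until it has been tested $\tau$ times, and with probability $\frac12$ afterwards.

The expected number of tests is at most $A$. So at most $Kb/4$ sites lose their bias, in expectation. The $K$ routes that follow the favorites therefore earn at least $A/2+3\epsilon A/4$ on average.

For each site, draw the outcomes of its first $\tau$ tests in advance. Encode its favorite as a sign, and let $\zeta_j$ be the posterior mean of this sign after $j$ outcomes. For $j\le\tau$, the $j$-th test has conditional mean reward at most $\frac12+\epsilon|\zeta_{j-1}|$.

We have $\zeta_0=0$. Also, $\mathbb E|\zeta_j|$ is the total variation distance between the two laws of $j$ outcomes. By Pinsker's inequality it is at most $\epsilon\sqrt{8j}\le1/16$. So the defender earns at most
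$$A/2+\epsilon Kb(\tau-1)/16\le A/2+\epsilon A/4.$$
The regret is at least $\epsilon A/2=\Omega(\min\{A,\sqrt{AKb}\})$, and $AKb=\Theta(MTD)$. □

### 5.3 Matching the bounds

*Proof of Theorem 3.1.* Put $a_*=(L^2T/(MD))^{1/(q+1)}$, so that
$$\Phi=LT/a_*=MDa_*^q/L=\sqrt{a_*^{q-1}MTD}.$$

*Upper bound.* Regret never exceeds $\min(M,T)D$. If $a_*>n$, then $\Phi>MD$ and this suffices. Otherwise apply Theorem 4.3 with $\rho=\Theta(\max(a_*,1))$.

*Lower bound.* Suppose that $a_*\ge8$ and $n'\ge16$. Lemma 5.1 with $a=\lfloor\min(a_*,n'/2)\rfloor$ gives $\Omega(\min\{MD,TD,\Phi\})$, and we combine this with Lemma 5.2. Otherwise there are two cases. If $a_*=O(1)$, then $\Phi=O(\sqrt{MTD})$. If $n=O(1)$ and $a_*>n$, then $MD=O(T)$, so $MD=O(\sqrt{MTD})$. In both cases Lemma 5.2 suffices.

*No diagonal moves, $q=2$.* The benchmark routes in both lemmas need no diagonal moves, so the lower bound stands. For the upper bound, the map $(l_1,l_2)\mapsto(l_1+l_2,l_1-l_2)$ turns $\ell_1$ distance into $\ell_\infty$ distance. Its image fits in a square of side $2n-1$. Run Algorithm 1 there, with zero rewards off the image, trimming the square to side $T$ if necessary. The image targets on any proposed route can all be visited by one legal route. That route supplies the required feedback and earns at least as much. Every legal route also maps to a route of the larger game. □

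**Comparison with Earlier Bounds.** Take one poacher and a square park with $L=T^2$. Ignoring constants and logarithms, the bounds compare as follows.

| Days $D$ | Stated in [8, Thm. 4.1] | $\min\{D,\sqrt{MTD}+LT\}$ | Minimax regret |
|---|---|---|---|
| $T^2$ | $T^{3/2}$ | $T^2$ | $T^2$ |
| $T^3$ | $T^2$ | $T^3$ | $T^{7/3}$ |
| $T^4$ | $T^{5/2}$ | $T^3$ | $T^{8/3}$ |
| $T^5$ | $T^3$ | $T^3$ | $T^3$ |

The bound stated in [8] therefore cannot hold uniformly in $L$, $T$ and $D$. Its failure at $D=\Theta(L)$ needs no adaptivity. A poacher who uses one random cell of $P$ at a fixed time is found within $|P|/4$ days with probability at most $1/4$. On a line, by contrast, $\Phi=\sqrt{MTD}$, and the park size enters only through logarithms.

**The Effect of Scheduling Constraints.** Suppose the patrol could jump between any two cells, and $L\ge8$. Repeat the proof of Lemma 5.1 with the whole park as a single cube and with $T-2$ one-step blocks. This gives regret $\Omega(\min\{\min(M,T)D,\ LT\})$. In the second row of the table, free movement thus forces regret of order $T^3$, whereas walking allows $\tilde O(T^{7/3})$. Each is measured against its own best fixed route.

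## 6 CONCLUSION

We determined, up to logarithmic factors, the minimax regret of patrolling a grid park against adaptive poachers. The cost of finding them is a separate term, $(L^{q-1}T^qMD)^{1/(q+1)}$, whose exponent depends on the dimension of the park. Two questions remain open. Algorithm 1 optimizes over distributions on all routes, and we have not given a polynomial-time implementation. Also, our matching lower bound uses poachers who react to past patrols, so the rate against oblivious poachers may be smaller.
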